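# A Derivative-Free Proof of the Characterization of Two-Layer Monotonic Networks with a Surjective First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-negative weights are the easiest way to make a network monotonic. Wargnier-Dauchelle et al. gave a converse for two-layer ReLU networks with a surjective first layer: monotonicity forces the weights to be non-negative, up to one sign per hidden neuron. In this work, we derive this characterization from a single chain of inequalities that starts and ends at zero. No derivative is computed and all hidden neurons are treated at once. The original statement has one exception, a neuron with zero outgoing weights and incoming weights of both signs. We prove the statement in every other case, and show that even in this case the function computed by the network has the announced form.

*Keywords:* Monotonic network, Non-negative weights, Two-layer network, Weights initialization

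## 1. Introduction

A network is monotonic when increasing its inputs cannot decrease its outputs. This property is classically obtained from non-negative weights and non-decreasing activations [2, 3]. It is natural to ask which monotonic networks this construction leaves out.

Several works relate the signs of the weights to the shape of the computed function. In [4], it is observed that monotonicity holds when the product of the weights along every path is non-negative, and other networks are certified by mixed-integer programming. In [5], an activation $\sigma(t)$ is combined with its reflection $-\sigma(-t)$. In [6], this reflection is identified with a change of sign in the two adjacent layers. For convexity, sign conditions on one-hidden-layer networks are obtained in [7] by isolating a neuron and comparing gradients.

The closest work is [1], whose Proposition 2.1 characterizes the monotonic networks $g(x)=A\sigma(Bx)$ with $\sigma$ the ReLU and $B$ surjective. Its proof, the only one we know of, has three stages. The Jacobian of $g$ is computed. It is then evaluated, for each hidden neuron, at an input where only this neuron is active. Finally, $A$ and $B$ are factored one after the other.

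In this work, 1/ we prove this characterization by comparing two values of the network. We keep from [1] the use of surjectivity to prescribe the pre-activations. The new step is to prescribe them so that an output is non-negative before an input is increased and non-positive afterwards. Monotonicity then forces both values to vanish, which gives the signs. 2/ We identify the only case in which the statement of [1] fails: a hidden neuron with zero outgoing weights and incoming weights of both signs. 3/ For completeness, we also give a short derivation of the other proposition of [1], on the correlation of features under independent random weights.

## 2. Methodology

Section 2.1 fixes the definitions. The characterization is stated and proved in Section 2.2, and its hypotheses are discussed in Section 2.3. Section 2.4, which is independent of the others, deals with the correlation of features.

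### 2.1. Monotonic networks

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times d}$ and $\sigma(t)=\max(t,0)$. The network $g(x)=A\sigma(Bx)$ has outputs

$$g_i(x)=\sum_{k=1}^n A_{i,k}\,\sigma\big((Bx)_k\big).$$

It is *monotonic* if $x\le x'$ implies $g(x)\le g(x')$, inequalities being componentwise. This is equivalent to the definition of [1], that partial derivatives are non-negative wherever they exist. Indeed, on a line parallel to a coordinate axis, $g_i$ is continuous and piecewise affine, so it is non-decreasing exactly when its slopes are non-negative.

Hidden neuron $k$ corresponds to row $k$ of $B$ and column $k$ of $A$. We call the neuron *silent* if this column is zero. We call a row *mixed* if it has both a positive and a negative entry. We write $e_j$ for the $j$-th basis vector, $D_v$ for the diagonal matrix with diagonal $v$, and $|A|$ for the matrix with entries $|A_{i,k}|$.

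### 2.2. Characterization of two-layer monotonic networks

**Proposition 2.1.** *Let $g(x)=A\sigma(Bx)$ be as above.*

*Assertion 1: Suppose that $A=\tilde AD_a$ and $B=D_b\tilde B$, where $\tilde A,\tilde B$ are non-negative and $\operatorname{sign}(a)=\operatorname{sign}(b)$. Then $g$ is monotonic.*

*Assertion 2: Suppose that $B$ is surjective and $g$ is monotonic. Then there is $s\in\{-1,1\}^n$ such that*

$$A=|A|D_s\qquad\text{and}\qquad B=D_s|B|,$$

*where the second equality holds in every row except the mixed rows of silent neurons. In particular, $g(x)=|A|D_s\,\sigma(D_s|B|x)$ for all $x$.*

*Proof.* For the first assertion, write $g_i(x)=\sum_k\tilde A_{i,k}\,a_k\sigma\big(b_k(\tilde Bx)_k\big)$. Each map $t\mapsto a_k\sigma(b_kt)$ is non-decreasing because $a_k$ and $b_k$ have the same sign. Since $\tilde A,\tilde B\ge0$, the network is monotonic.

For the second assertion, fix an output $i$ and an input $j$. By surjectivity, we can choose $x$ with

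$$(Bx)_k=\begin{cases}-B_{k,j}&\text{if }A_{i,k}>0,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{so that}\qquad
\big(B(x+e_j)\big)_k=\begin{cases}0&\text{if }A_{i,k}>0,\\ B_{k,j}&\text{otherwise.}\end{cases}$$

Monotonicity gives

$$0\le\sum_{k:\,A_{i,k}>0}A_{i,k}\,\sigma(-B_{k,j})=g_i(x)\le g_i(x+e_j)=\sum_{k:\,A_{i,k}<0}A_{i,k}\,\sigma(B_{k,j})\le0. \tag{1}$$

Within each sum the terms have the same sign, so they all vanish. As $i$ and $j$ are arbitrary,

$$A_{i,k}>0\ \Rightarrow\ \text{row $k$ of $B$ is}\ge0,\qquad A_{i,k}<0\ \Rightarrow\ \text{row $k$ of $B$ is}\le0. \tag{2}$$

Put $s_k=1$ if row $k$ of $B$ is non-negative, and $s_k=-1$ otherwise. A surjective matrix has no zero row, so (2) gives $A=|A|D_s$. The equality $B=D_s|B|$ holds in every row that is not mixed. By (2), a mixed row belongs to a silent neuron, which does not contribute to $g$. □

Eq. 1 replaces both the computation of the Jacobian and the isolation of each neuron in [1]. The choice of $s$ then gives the two factorizations together. It also covers zero weights: in [1], the signs are read from the first column of $B$, which does not work when this column has a zero entry, as for $A=B=I_2$.

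### 2.3. Role of the hypotheses

*Silent neurons.* Assertion 2 of [1] claims factorizations $A=\tilde AD_a$ and $B=D_b\tilde B$ as in Assertion 1, with no exception. If no silent neuron has a mixed row, Proposition 2.1 gives exactly this, with $a=b=s$, $\tilde A=|A|$ and $\tilde B=|B|$. This is so, for instance, whenever $A$ has no zero column.

If some silent neuron has a mixed row, the claim is false, since no row of a matrix $D_b\tilde B$ with $\tilde B\ge0$ is mixed. This case does occur. With

$$A=\begin{pmatrix}1&0\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&-1\end{pmatrix},$$

the matrix $B$ is invertible and $g(x)=\sigma(x_1)$ is monotonic, but the second row of $B$ is mixed.

Proposition 2.1 therefore proves the statement of [1] for every pair $(A,B)$ for which it is true. Its consequence for expressivity has no exception. A monotonic two-layer network with $B$ surjective can always be rewritten, at the same width, with non-negative weights and the activations $\sigma(t)$ and $-\sigma(-t)$.

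*Surjectivity.* This hypothesis cannot simply be removed. The network

$$\sigma(x_1-x_2)+\sigma(x_2)-\sigma(-x_2)=\max(x_1,x_2)$$

is monotonic and has no silent neuron, yet its first row is mixed.

*Activation functions.* The proof of Assertion 1 only uses that $\sigma$ is non-decreasing. The proof of Assertion 2 only uses that $\sigma\ge0$, $\sigma(0)=0$ and $\sigma(t)>0$ for $t>0$. With monotonicity defined by the order, Proposition 2.1 thus holds, with the same proof, for every non-decreasing $\sigma$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. This includes the clipped ReLU, the squared ReLU and the threshold $\mathbf 1_{t>0}$. For the threshold, the derivative is zero wherever it exists and gives no information on the signs.

### 2.4. Features correlation at initialization

Proposition 2.2 of [1] shows that non-centered random weights produce correlated features. It is proved there by expanding double sums, and closely related moment formulas appear in [8]. The standard splitting of each weight into its mean and its fluctuation avoids these expansions. We state explicitly the joint independence used in the computation of [1], as well as the conditions under which the formula is defined.

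**Proposition 2.2.** *Let $x\in\mathbb R^n$ be a random vector with mean $\mu$ and covariance $C$, where $\sum_{i,j}C_{i,j}>0$, and let*

$$\rho=\frac{\sum_i(C_{i,i}+\mu_i^2)}{\sum_{i,j}C_{i,j}}.$$

*Let $y=\sum_ia_ix_i+t_a$ and $z=\sum_ib_ix_i+t_b$, with constant biases $t_a,t_b$. Suppose that*

1. *each weight $a_i,b_i$ has mean $\mu_w$ and variance $\sigma_w^2$, with $\mu_w^2+\sigma_w^2>0$,*
2. *the $2n$ weights and the vector $x$ are mutually independent.*

*Then*

$$\operatorname{corr}(y,z)=\frac{\mu_w^2}{\mu_w^2+\sigma_w^2\rho}. \tag{3}$$

*Proof.* Put $S=\sum_ix_i$, $U_i=(a_i-\mu_w)x_i$ and $W_i=(b_i-\mu_w)x_i$, so that

$$y=t_a+\mu_wS+\sum_iU_i,\qquad z=t_b+\mu_wS+\sum_iW_i.$$

The $U_i$ and $W_i$ are centered, with variance $\sigma_w^2(C_{i,i}+\mu_i^2)$. The product of any two distinct variables among $S,U_1,\dots,U_n,W_1,\dots,W_n$ contains a centered weight independent of its other factors. These variables are therefore pairwise uncorrelated. As $\mathbb V(S)=\sum_{i,j}C_{i,j}$, we get

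$$\operatorname{Cov}(y,z)=\mu_w^2\,\mathbb V(S),\qquad \mathbb V(y)=\mathbb V(z)=(\mu_w^2+\sigma_w^2\rho)\,\mathbb V(S).$$

Their ratio is Eq. 3. □

## 3. Conclusion

The characterization of monotonic two-layer ReLU networks with a surjective first layer follows from the chain $0\le g_i(x)\le g_i(x+e_j)\le0$ at a suitable input $x$. The argument uses only the signs of the values of the activation, so it also applies to threshold units. It shows that silent neurons with mixed rows are the only obstruction to the factorization of the weights, and that they have no effect on the computed function.

## References

[1] V. Wargnier-Dauchelle, T. Grenier, F. Durand-Dubief, F. Cotton, M. Sdika, Explainable monotonic networks and constrained learning for interpretable classification and weakly supervised anomaly detection, Pattern Recognition (2025).

[2] J. Sill, Monotonic networks, Advances in Neural Inf. Processing Systems 10 (1997).

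[3] H. Daniels, M. Velikova, Monotone and partially monotone neural networks, IEEE Trans. on Neural Networks 21 (6) (2010) 906–917.

[4] X. Liu, X. Han, N. Zhang, Q. Liu, Certified monotonic neural networks, Advances in Neural Inf. Processing Systems 33 (2020) 15427–15438.

[5] D. Runje, S. M. Shankaranarayana, Constrained monotonic neural networks, in: Int. Conf. on Machine Learning, PMLR, 2023, pp. 29338–29353.

[6] D. Sartor, A. Sinigaglia, G. A. Susto, Advancing constrained monotonic neural networks: Achieving universal approximation beyond bounded activations, in: Int. Conf. on Machine Learning, PMLR 267, 2025, pp. 52995–53018.

[7] A. Gagneux, M. Massias, E. Soubies, R. Gribonval, Convexity in ReLU neural networks: beyond ICNNs?, arXiv:2501.03017 (2025).

[8] P.-J. Hoedt, G. Klambauer, Principled weight initialisation for input-convex neural networks, Advances in Neural Inf. Processing Systems 36 (2023), arXiv:2312.12474.
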